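# An exact small ball threshold for robust equivariant Gaussian kernel regression in Hilbert space, and resistant designs for the k nearest neighbour approach

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many predictions of a robust equivariant regression estimator can be destroyed by a given proportion of outliers, when the covariate lies in a Hilbert space. For the Gaussian kernel with bandwidth $h$, at the population level, let $D_h$ be the worst ratio, over all contaminations, of the mass of the curves at which the estimator breaks down to the contamination odds. Consider the laws whose small ball probabilities are eventually at most $\exp(-h^{-A/\log\log\log(1/h)})$ at almost every centre. We prove that the infimum of $\limsup_{h\to0}D_h$ over these laws is exactly $e^{A/2}$. For the k Nearest Neighbour (kNN) estimator with a box-type kernel we prove an existence result. Given any $a(h)\to0$, there is a design with small ball probabilities eventually at most $\exp(-h^{-a(h)})$ on which replacing a proportion $\varepsilon$ of the sample spoils a set of curves of mass at most $C\varepsilon+o_P(1)$, under a condition linking $k$ to the strong mixing coefficients.

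**Keywords:** Functional data, robust regression, breakdown, kNN estimation, kernel estimate, small ball probability, strong mixing.

## 1. Introduction

Local M-estimators with a robust scale were studied for dependent data in [4]. Robust kernel regression with a functional covariate goes back to [2], and its equivariant version to [5]. Guenani, Bouabsa and Attouch [11] consider kernel and kNN weights for strongly mixing curves. They measure the size of the design by small ball probabilities and entropy, as in [10], and they conclude that their estimator is insensitive to the number of outliers. Their theorems, however, concern uncontaminated samples. We ask how large a design can be if such a conclusion is to hold.

A local estimator can always be ruined at a given curve by placing outliers next to it. The relevant quantity is therefore the proportion of curves at which it is ruined, a point of view also taken in [7]. In $\mathbb R^d$, Stone's lemma ([19], [12, Chapter 6]) bounds this proportion by a multiple of the proportion of outliers, with a constant exponential in $d$. In high dimension one point can be a neighbour of a great many others. Such hubs were studied in [18], and were used in [22] to attack retrieval systems.

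In infinite dimension, the closest results concern the differentiation of measures, whose link with kNN rules is explained in [6] (see [13] for recent work). The density theorem fails for some Gaussian laws on Hilbert space [16], while differentiation theorems hold for Gaussian laws with rapidly decreasing eigenvalues [17, 21]. The preprints [23, 24] continue this line, the second after a change of norm. The $L^1$ norms of averaging operators are studied in [1], and randomly centred Gaussian balls in [9]. The positive examples that we know for the Hilbert norm have at least geometrically decreasing eigenvalues, and hence small ball probabilities of at least $\exp(-C\log^2(1/h))$.

For the Gaussian kernel we show that the true frontier lies far beyond these examples, and we locate it with its exact constant. It is
$$\exp\big(-h^{-A/\log\log\log(1/h)}\big),$$
and at this frontier the best possible amplification of the outliers is $e^{A/2}$. The lower bound holds for every law with such small balls, with no regularity assumption. The matching designs are Gaussian vectors with a cascade of random variances. For the kNN estimator of [11] we construct resistant designs whose small ball exponent tends to zero as slowly as we please. We do not prove a lower bound for kNN weights.

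Several ingredients are classical. The function $G$ of Lemma 3.2 appears in the optimality conditions of rate-distortion theory [3]. Moving a point to the centroid of the points that it serves is Lloyd's step in quantization, and is the attack used in [22]. Bounding information by pairwise divergences is in the spirit of [14]. Power law mixtures of variances appear in [20], and subtracting a fixed amount from each variance is reverse water-filling [8].

Section 2 contains the definitions and hypotheses, and Section 3 the technical tools. The results are stated in Section 4 and proved in Section 5. Section 6 compares them with the Gaussian case.

## 2. Principal hypotheses and basic definitions

### 2.1 Small ball probabilities

Let $H$ be a real separable Hilbert space of infinite dimension. The pair $(Z,W)\in H\times\mathbb R$ has law $P$, and $Z$ has law $\mu$. Balls are closed, $\varphi_z(h)=\mu(B(z,h))$, and $\log_3=\log\log\log$. For $A>0$, let $\mathcal P_A$ be the set of laws $\mu$ such that, for $\mu$-almost every $z$,
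$$\varphi_z(h)\le\exp\big(-h^{-A/\log_3(1/h)}\big)\quad\text{for all } h<h_0(z).$$

If $\Theta$ is uniform on the unit sphere of $\mathbb R^m$, then
$$\mathbb E e^{\langle x,\Theta\rangle}\le e^{|x|^2/(2m)}.\tag{1}$$
A point within $|y|/2$ of $y\neq0$ makes an angle of at most $\pi/6$ with $y$. By (1) and Chernoff's bound, every rotation invariant random vector $Y$ in $\mathbb R^m$ therefore satisfies
$$\mathbb P(|Y-y|\le|y|/2)\le e^{-3m/8}.\tag{2}$$

### 2.2 The robust equivariant location

For a law $F$ on $\mathbb R$, let $s(F)$ be its median absolute deviation from the median. If $s(F)>0$, let $\vartheta(F)$ be the root in $x$ of
$$\int\Gamma\Big(\frac{w-x}{s(F)}\Big)F(dw)=0.$$
If $s(F)=0$, let $\vartheta(F)$ be the median.

### 2.3 The kernel functional and its amplification factor

For a law $P'$ on $H\times\mathbb R$, let $\vartheta_h(z;P')$ be the value of $\vartheta$ at the law on $\mathbb R$ proportional to
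$$\int_{y\in H}e^{-\|z-y\|^2/(2h^2)}P'(dy,dw).$$
When $P'$ is the empirical law, this is the robust equivariant estimator with Gaussian kernel.

Let $\varepsilon\in(0,1)$ and let $\nu$ be a law on $H$. We call the curve $z$ *lost* if
$$\sup_Q|\vartheta_h(z;(1-\varepsilon)P+\varepsilon Q)|=\infty,$$
where $Q$ runs over the laws with first marginal $\nu$. The *amplification factor* is
$$D_h(\mu)=\sup_{\varepsilon,\nu}\ \frac{1-\varepsilon}{\varepsilon}\ \mu\{z:\ z\text{ is lost}\},$$
with outer measure if necessary. The worst $\varepsilon$ and $\nu$ may depend on $h$.

Throughout, $t=h^{-2}$. For a finite measure $\nu$ on $H$, put
$$\Lambda_t\nu(z)=\int e^{-t\|z-y\|^2/2}\nu(dy),\qquad F_t(z)=-\log\Lambda_t\mu(z)\ge0,$$
$$S_h(\mu)=\sup_{x\in H}\int\frac{e^{-t\|z-x\|^2/2}}{\Lambda_t\mu(z)}\,\mu(dz).$$
Thus $S_h$ is the largest integrated weight that a single curve can receive. From $\|y-w\|^2\le2\|x-w\|^2+2\|x-y\|^2$ we get
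$$F_t(y)\le F_{2t}(x)+t\|x-y\|^2.\tag{3}$$

### 2.4 The kNN estimator

Given a sample $(Z_i,W_i)_{i\le n}$, let $T_{n,k}(z)$ be the $k$-th smallest of the distances $\|z-Z_i\|$. The estimator $\hat\vartheta_{kNN}(z)$ is the value of $\vartheta$ at the law that gives $W_i$ a weight proportional to $L(\|z-Z_i\|/T_{n,k}(z))$, with $0/0=0$.

### 2.5 Hypotheses

- **(A1)** $\Gamma$ is odd, continuous, strictly increasing and bounded.
- **(A2)** $c_L\mathbb I_{[0,1]}\le L\le C_L\mathbb I_{[0,1]}$, with $0<c_L\le C_L<\infty$.
- **(A3)** The sequence $(Z_i)$ is stationary with marginal $\mu$ and strong mixing coefficients $\alpha(j)$, where $\alpha(0)=1$. Moreover $k/n\to0$ and $k^{-1}\sum_{j=0}^{n-1}\min\{1,n\alpha(j)/k\}\to0$.

**Comments on the hypotheses.** We assume (A1) throughout, while (A2) and (A3) are used only for the kNN estimator. The last condition of (A3) holds for independent data if $k\to\infty$, for geometric mixing if $k/\log n\to\infty$, and for $\alpha(j)=O(j^{-b})$ with $b>1$ if $k/n^{1/(1+b)}\to\infty$. Nothing is assumed about the responses. The derivative and projection semi-metrics of [10] are Hilbert distances between transformed curves, so they fit our setting. The Gaussian kernel of Section 2.3, unlike the kernels of [11], does not have compact support.

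## 3. Technical tools and their proofs

The first lemma reduces breakdown to a property of $\mu$. Its part (a) is the usual breakdown argument [15].

**Lemma 3.1.** (a) *For each $\beta>1/2$ there is a constant $C_\beta$, depending only on $\beta$ and $\Gamma$, such that $F([c-R,c+R])\ge\beta$ implies $|\vartheta(F)-c|\le C_\beta R$.*

(b) *With the supremum taken over nonzero finite measures,*
$$D_h(\mu)=\sup_\nu\frac{\mu\{\Lambda_t\nu\ge\Lambda_t\mu\}}{\nu(H)},\qquad\text{and}\qquad1\le D_h(\mu)\le S_h(\mu).$$

**Proof.** (a) The median lies in $[c-R,c+R]$ and $s(F)\le2R$. This settles the case $s(F)=0$. Otherwise choose $u>0$ with $\beta\Gamma(u)>(1-\beta)\sup\Gamma$. The integral defining $\vartheta(F)$ is negative for $x>c+R+2Ru$ and positive for $x<c-R-2Ru$.

(b) The measure $\nu'=\varepsilon\nu/(1-\varepsilon)$ runs over all nonzero finite measures. If $\Lambda_t\nu'(z)<\Lambda_t\mu(z)$, the clean part of the local law has weight more than $1/2$, and by (a) $z$ is not lost. If $\Lambda_t\nu'(z)>\Lambda_t\mu(z)$, then $Q=\nu\otimes\delta_w$ gives the value $w$, so $z$ is lost. Multiplying $\nu'$ by a factor close to $1$ shows that strict and weak inequalities give the same supremum. The last two inequalities follow from the choice $\nu=\mu$, and from Markov's inequality with Fubini's theorem. ∎

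In the next two lemmas, $t>0$ and $K\ge1$ are such that
$$\mu\{\Lambda_t\nu\ge\Lambda_t\mu\}\le K\nu(H)\quad\text{for every finite measure }\nu.\tag{4}$$
The key point is that, under (4), the neighbours of a curve with $F_t\le\ell$ obey almost the same bound at the much finer scale $t\ell$.

**Lemma 3.2.** *Assume (4) and let $\ell\ge\max(K+1,e^4)$. Let $U$ be a bounded Borel set with $\mu(U)\ge1/\ell$ and $F_t\le\ell$ on $U$. Let $X$ have law $\mu_U=\mu(\cdot\mid U)$ and, given $X=x$, let $Y$ have law $e^{-t\|x-y\|^2/2}\mu(dy)/\Lambda_t\mu(x)$. Then*
$$\mathbb E\|X-Y\|^2\le2\ell/t\qquad\text{and}\qquad\mathbb EF_{t\ell}(Y)\le21\,\ell\log\ell.$$

**Proof.** Write KL for the Kullback–Leibler divergence. By the definition of $Y$,
$$\mathbb E\,\mathrm{KL}\big(\mathcal L(Y\mid X)\,\|\,\mu\big)+\frac t2\,\mathbb E\|X-Y\|^2=\mathbb EF_t(X)\le\ell.\tag{5}$$
This gives the first claim.

*Step 1: $Y$ is close to the centroid of the curves that it serves.* The law of $Y$ is $G\mu$, where
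$$G(y)=\int\frac{e^{-t\|x-y\|^2/2}}{\Lambda_t\mu(x)}\mu_U(dx),\qquad y\in H.$$
The integrand is at most $e^\ell$ on $U$. By (4) with $\nu=\delta_y/u$, it is at least $u$ on a set of $\mu$-measure at most $K/u$. Hence, on all of $H$,
$$G\le(1+K\ell)/\mu(U)\le\ell^3.$$

Let $P_y(dx)=e^{-t\|x-y\|^2/2}\mu_U(dx)/(\Lambda_t\mu(x)G(y))$ be the law of $X$ given $Y=y$, and let $m(y)$ be its mean. By Jensen's inequality,
$$\frac{G(m(y))}{G(y)}=\int e^{t(\|x-y\|^2-\|x-m(y)\|^2)/2}P_y(dx)\ge e^{t\|y-m(y)\|^2/2}.$$
Since $\mathbb E\log G(Y)=\mathrm{KL}(G\mu\|\mu)\ge0$, we obtain
$$b^2:=\mathbb E\|Y-m(Y)\|^2\le6\log\ell/t.\tag{6}$$

*Step 2: repeated observations of $Y$ carry little information.* Given $Y$, let $X_1,X_2,\dots$ be independent with law $P_Y$. Let $\bar X_i$ be the mean of the first $i$ of them, and $\mathcal G_i=\sigma(X_1,\dots,X_i)$. By (5),
$$\mathbb E\|\bar X_i-m(Y)\|^2\le2\ell/(ti).\tag{7}$$

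Put $I_i=\mathbb E\,\mathrm{KL}(\mathcal L(Y\mid\mathcal G_i)\|\mu)$, so that $I_1\le\ell$. By the chain rule, $I_{i+1}-I_i$ is the mutual information of $Y$ and $X_{i+1}$ given $\mathcal G_i$. Let $Y'$ be a conditionally independent copy of $Y$ given $\mathcal G_i$. The convexity of KL gives
$$I_{i+1}-I_i\le\mathbb E\,\mathrm{KL}(P_Y\|P_{Y'}).$$
Up to an additive constant, $\log(dP_y/dP_{y'})(x)$ equals $t\langle x,y-y'\rangle$. Therefore
$$\mathrm{KL}(P_y\|P_{y'})+\mathrm{KL}(P_{y'}\|P_y)=t\langle y-y',m(y)-m(y')\rangle.$$

Set $\Delta=m(Y)-m(Y')$ and $\Delta'=Y-Y'-\Delta$. Each is the difference of two conditionally independent copies of one vector, so its second moment is twice the expected conditional variance of that vector. By (6) and (7), $\mathbb E\|\Delta\|^2\le4\ell/(ti)$ and $\mathbb E\|\Delta'\|^2\le2b^2$. As $(Y,Y')$ is exchangeable,
$$I_{i+1}-I_i\le\frac t2\,\mathbb E\langle\Delta+\Delta',\Delta\rangle\le\frac t4\big(3\mathbb E\|\Delta\|^2+\mathbb E\|\Delta'\|^2\big)\le\frac{3\ell}i+3\log\ell.$$
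With $M=\lceil\ell\rceil$, this yields $I_M\le4\ell+6\ell\log\ell\le7\ell\log\ell$. Moreover,
$$\mathbb E\|Y-\bar X_M\|^2=b^2+\mathbb E\|\bar X_M-m(Y)\|^2\le7\log\ell/t.$$

*Step 3: conclusion.* For every law $Q$, Gibbs' variational inequality gives
$$F_u(x)\le\mathrm{KL}(Q\|\mu)+\frac u2\int\|x-y\|^2Q(dy).$$
Take $u=2t\ell$, $x=\bar X_M$ and $Q=\mathcal L(Y\mid\mathcal G_M)$. We get $\mathbb EF_{2t\ell}(\bar X_M)\le14\ell\log\ell$. By (3), $\mathbb EF_{t\ell}(Y)\le21\ell\log\ell$. ∎

**Lemma 3.3.** *Let $K_1>K$. In the setting of Lemma 3.2, if $\ell\ge\ell_*(K,K_1)$, then the bounded set*
$$U'=\big\{y:\ F_{t\ell}(y)\le\ell\log^2\ell,\ \ \mathrm{dist}(y,U)^2\le\ell\log\ell/t\big\}$$
*satisfies $\mu(U')\ge\mu(U)/K_1$.*

**Proof.** By Lemma 3.2 and Markov's inequality, $\mathbb P(Y\notin U')\le\eta^2$, where $\eta^2=23/\log\ell$. So the set of $x\in U$ with $\mathbb P(Y\in U'\mid X=x)\ge1-\eta$ has measure at least $(1-\eta)\mu(U)$. On this set $\Lambda_t\nu\ge\Lambda_t\mu$ for $\nu=\mathbb I_{U'}\mu/(1-\eta)$. By (4), $\mu(U')\ge(1-\eta)^2\mu(U)/K$. ∎

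The last tool is a form of Stone's lemma with a constant that does not depend on the dimension. We write the points of $\mathbb R^d\times\mathbb R^m$ as $z=(z',z'')$, and $\omega_N$ for the volume of the unit ball of $\mathbb R^N$.

**Lemma 3.4.** *There is an absolute constant $d_0$ with the following property. Let $m\ge d\ge d_0$, $0<\beta<b$, $\theta=(1-m^{-4})^{1/2}$ and*
$$\varpi(dz)=|z''|^{-m}\,\mathbb I_{\{\beta\le|z''|\le b\}}\,dz'\,dz''.$$
*Then, for all $x\in\mathbb R^{d+m}$ and $q>0$,*
$$\varpi\big\{z:\ m^2\beta\le|z''|\le b,\ \ \varpi(B(z,\theta|z-x|))\le q\big\}\le700\,q.$$

**Proof.** Put $N=d+m\le2m$, and for each $z$ put
$$r=|z-x|,\qquad u=|z''|,\qquad v=\frac{mr^2}{Nu^2}.$$
We split the set of the statement into $E_1$, where $\theta^2v\le1$, and $E_2$, where $\theta^2v>1$.

*The set $E_1$.* If $\theta^2v\le1$, then $v\le1+d/(2N)$. Put $g=1-v+4d/N\ge7d/(2N)$ and $w=r^Nu^{-m}$. We first show that
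$$\varpi(B(z,\theta r))\ge\frac{\omega_Nw}{12g}\qquad\text{for }z\in E_1.\tag{8}$$

Let $Y$ be uniform on $B(z,\theta r)$ and $R=|Y''-z''|$. The variable $R^2/(\theta r)^2$ has the Beta$(m/2,d/2+1)$ law, with mean $m/(N+2)$ and standard deviation at most $2\sqrt d/N$. This law is asymptotically normal when both parameters tend to infinity. Hence, for large $d_0$, the variable lies between $m/(N+2)-d/N$ and $m/(N+2)$ with probability at least $1/3$. On that event,
$$\frac2{N+2}\le1-\frac{R^2}{u^2}\le1-\theta^2v+\frac{3d}N\le g.$$
In particular $u-R\ge u/(N+2)\ge\beta$.

By Poisson's formula, the mean of $|y|^{-m}$ over the sphere of $\mathbb R^m$ with centre $z''$ and radius $R<u$ is $u^{-m}/(1-R^2/u^2)$. A ray from the origin that crosses this sphere does so at distances $l_1\le l_2$ with $l_1l_2=u^2-R^2$, and at equal angles. The two crossings contribute to the mean in proportion to $1/l_1$ and $1/l_2$. So at least half of the mean comes from points with $u-R\le|y|\le u$. Since $\theta^N\ge1/2$, (8) follows.

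Now let $z$ move along a ray issued from $x$, in the region $\theta^2v\le1$. Put $\gamma=\langle x'',z''\rangle/u^2$. Then
$$r\partial_r\log u=1-\gamma,\qquad r\partial_r\log w=d+m\gamma,\qquad r\partial_rg=-2\gamma v.$$
From $r^2\ge|z''-x''|^2\ge u^2(1-2\gamma)$ we get $2m\gamma\ge N(1-v)-d$. Together with $N(1-v)\ge-d/2$, this gives
$$d+m\gamma\ge\frac{N(1-v)+d}2\ge\frac{Ng}{14},\qquad-2\gamma v\le\frac{4d}N\le2g.$$
For $d\ge16$ we have $Ng\ge56$, and therefore
$$r\partial_r(w/g)\ge(w/g)(Ng/14-2)\ge Nw/28.$$

On the ray, $\theta^2v\le1$ is a quadratic inequality in $r$, so it defines at most two intervals. By (8), $w/g\le12q/\omega_N$ on $E_1$. Thus each interval contributes at most $(28/N)(12q/\omega_N)$ to $\int\mathbb I_{E_1}w\,dr/r$. Integrating over the directions, whose total measure is $N\omega_N$, gives $\varpi(E_1)\le672q$.

*The set $E_2$.* Define $\sigma=\sigma(z)>0$ by $\sigma^2=\theta^2r^2-u^2$, so that $\sigma^2>u^2d/m$. Put $M(s)=\int_{\beta\le|y|\le\min(s,b)}|y|^{-m}dy$, which is a constant multiple of $\log^+(\min(s,b)/\beta)$.

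The ball $B(z,\theta r)$ contains every $y$ such that
$$\langle y'',z''\rangle\ge0,\qquad|y''|^2\le\sigma^2/d,\qquad|y'-z'|^2\le\sigma^2(1-1/d).$$
Hence $\omega_d\sigma^dM(\sigma/\sqrt d)\le4q$ on $E_2$. Suppose that $E_2$ is not empty. The same inequality then holds for $\sigma_0=\sup_{E_2}\sigma$, which is finite. Since $\sigma_0/\sqrt d\ge m^{3/2}\beta$, we also have
$$M(\sigma_0\sqrt{m/d})\le2M(\sigma_0/\sqrt d).$$

Every $z\in E_2$ satisfies $u^2\le\sigma_0^2m/d$ and $r^2\le4m\sigma_0^2$. So $r^2-u^2\le\sigma_1^2:=\sigma_0^2(1+1/d)$, that is,
$$|z'-x'|^2\le\sigma_1^2+2\langle x'',z''\rangle-|x''|^2.$$
Let $\lambda=d/\sigma_1^2$. For fixed $z''$, the admissible points $z'$ fill a volume of at most
$$\omega_d\sigma_1^d\exp\big(\lambda\langle x'',z''\rangle-\lambda|x''|^2/2\big).$$
Since $\lambda u^2/m\le1$, (1) shows that the exponential has mean at most $1$ over the direction of $z''$. We conclude that
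$$\varpi(E_2)\le\omega_d\sigma_1^dM(\sigma_0\sqrt{m/d})\le8\sqrt e\,q.\qquad∎$$

## 4. Main results

**Theorem 4.1.** *Assume (A1) and let $A>0$.*

(i) *Every $\mu\in\mathcal P_A$ satisfies $\limsup_{h\to0}D_h(\mu)\ge e^{A/2}$.*

(ii) *For every $K>e^{A/2}$ there is $\mu\in\mathcal P_A$ such that $D_h(\mu)\le S_h(\mu)\le K$ for all $h>0$.*

*Consequently,*
$$\inf_{\mu\in\mathcal P_A}\ \limsup_{h\to0}D_h(\mu)=\inf_{\mu\in\mathcal P_A}\ \sup_{h>0}S_h(\mu)=e^{A/2}.$$

For the laws of part (ii), the lost curves have mass at most $K\varepsilon/(1-\varepsilon)$, whatever the bandwidth, the responses and the contamination. By part (i), a law that belongs to every $\mathcal P_A$ admits no such bound.

The second result concerns finite samples. The outliers may be chosen after the data have been seen.

**Theorem 4.2.** *Let $a(h)>0$ tend to $0$ as $h\to0$. There is a compactly supported law $\mu$ on $H$ with the following properties.*

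(i) *$\sup_{z\in H}\varphi_z(h)\le\exp(-h^{-a(h)})$ for all small $h$.*

(ii) *Let $r_p(z)=\min\{r:\varphi_z(r)\ge p\}$. There are Borel sets $\mathcal T_p$, with $\mu(\mathcal T_p)\to1$ as $p\to0$, such that for all small $p$,*
$$\sup_{x\in H}\mu\{z\in\mathcal T_p:\ \|z-x\|\le r_p(z)\}\le5600\,p.$$

(iii) *Assume (A1)–(A3). There are random variables $\Delta_n\ge0$, depending only on $Z_1,\dots,Z_n$ and satisfying $\mathbb E\Delta_n\to0$, for which the following holds. Let $\varepsilon\in(0,1)$, and replace at most $\varepsilon n$ pairs of the sample in any way. Then, outside a set of curves $z$ of $\mu$-measure at most $C\varepsilon+\Delta_n$,*
$$|\hat\vartheta_{kNN}(z)-c|\le C'\max_i|W_i-c|\qquad\text{for all }c\in\mathbb R.$$
*Here the estimator is computed from the altered sample, and the maximum is over the unaltered pairs that have positive weight at $z$. The constant $C$ depends only on $L$, and $C'$ only on $\Gamma$.*

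Theorem 4.2 does not conflict with Theorem 4.1(i): the weights are different, and its bound contains the additive term $\Delta_n$.

## 5. Proofs

### 5.1 Proof of Theorem 4.1(i)

Suppose that the claim is false. By Lemma 3.1, (4) holds for all large $t$ with some $K\in[1,e^{A/2})$. Choose $K_1>K$, $B<A/2$ and $\gamma>0$ such that
$$\gamma\log K_1<1<\gamma B.$$
We shall find disjoint sets whose measures have an infinite sum.

Put $\psi(t)=t^{B/\log_3t}$. For every $r>0$ we have $\Lambda_t\mu(z)\le\varphi_z(r)+e^{-tr^2/2}$. Take $r^2=4\psi(t)/t$, so that $\log(1/r)\sim\frac12\log t$. Since $\mu\in\mathcal P_A$, almost every $z$ satisfies $F_t(z)\ge\psi(t)$ for all large $t$. So there is $t_*$ such that the closed set
$$\mathcal T=\{z:\ F_t(z)\ge\psi(t)\text{ for all }t\ge t_*\}$$
has measure at least $1-1/(4K_1)$.

Fix a ball $U_0=B(0,R)$ of measure at least $1/2$. For a large number $\ell$, put
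$$\ell_0=\ell,\qquad t_0=\frac{\ell}{4R^2},\qquad\ell_{i+1}=\ell_i\log^2\ell_i,\qquad t_{i+1}=t_i\ell_i,\qquad N=\lfloor\gamma\log_3\ell\rfloor.$$
As $\ell\to\infty$, uniformly in $i\le N$,
$$\log\ell_i\sim\log\ell,\qquad\log t_i\sim(i+1)\log\ell.\tag{9}$$

On $U_0$ we have $F_{t_0}\le\log2+2R^2t_0\le\ell_0$. Apply Lemma 3.3 and put $U_1=U_0'\cap\mathcal T$, so that $\mu(U_1)\ge1/(4K_1)$. For $1\le i<N$, let $U_{i+1}=U_i'$ be the set given by Lemma 3.3 with parameters $(t_i,\ell_i)$. By induction, $F_{t_i}\le\ell_i$ on $U_i$ and
$$\mu(U_i)\ge\tfrac14K_1^{-i}\ge\tfrac14(\log\log\ell)^{-\gamma\log K_1}.\tag{10}$$
The right side exceeds $1/\ell_i$, so the lemma applies at every step.

We now locate $U_N$ relative to $\mathcal T$. For $i\ge1$, every point of $U_{i+1}$ is within $(\ell_i\log\ell_i/t_i)^{1/2}\le\ell^{-1/2+o(1)}$ of $U_i$. Since $U_1\subset\mathcal T$, every point of $U_N$ is within $\ell^{-1/3}$ of $\mathcal T$.

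In the other direction, let $y\in U_N$ and $z\in\mathcal T$. By (3),
$$\psi(t_N/2)\le F_{t_N/2}(z)\le\ell_N+\tfrac12t_N\|y-z\|^2.$$
By (9), $\log_3t_N\sim\log_3\ell$. Hence $\psi(t_N/2)=\ell^{\gamma B+o(1)}$, whereas $\ell_N=\ell^{1+o(1)}$. As $\gamma B>1$, it follows that $\|y-z\|\ge t_N^{-1/2}\ge\ell^{-N}$. With (10) we have proved that, for all large $\ell$,
$$\mu\big\{y:\ \ell^{-\gamma\log_3\ell}\le\mathrm{dist}(y,\mathcal T)\le\ell^{-1/3}\big\}\ge\tfrac14(\log\log\ell)^{-\gamma\log K_1}.$$

Take $\ell=\exp(j^j)$ for all large integers $j$. Then $\log_3\ell\sim\log j$, so these ranges of distances are pairwise disjoint. The corresponding sets have measures at least $\frac14(j\log j)^{-\gamma\log K_1}$. Their sum is infinite, which is impossible. ∎

### 5.2 Proof of Theorem 4.1(ii)

*The design.* Choose $c$ and $q>1$ such that $qA/2<c<\log K$. For a large constant $M$ and $j\ge1$, put
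$$m_j=\lceil\exp(Mq^j)\rceil,\qquad\delta_j=\frac c{\log m_j}<1,\qquad g_j=\frac{m_{j-1}}{2m_j}\le\frac12,$$
with $m_0=1$. Identify $H$ with $\bigoplus_{j\ge1}\mathbb R^{m_j}$. In this subsection, subscripts on vectors denote blocks.

Let $\xi_j$ be standard exponential variables and $N_j$ standard Gaussian vectors of $\mathbb R^{m_j}$, all independent. Define
$$V_0=1,\qquad V_j=g_jV_{j-1}e^{-\xi_j/\delta_j},\qquad Z=(\sqrt{V_j}\,N_j)_{j\ge1}.$$
Since $m_jV_j\le m_{j-1}V_{j-1}/2$, we have $Z\in H$ almost surely. Let $\mu$ be its law. Note that
$$\pi_j(v,u):=\mathbb P(V_j\le u\mid V_{j-1}=v)=\min\{1,u/(g_jv)\}^{\delta_j}.$$

*Step 1: $\mu\in\mathcal P_A$.* Put $\Sigma_j=\sum_{i\le j}\xi_i\log m_i/\log m_j$. The coefficients are at most $1$ and have a bounded sum. So $\sup_j\mathbb Ee^{\theta\Sigma_j}<\infty$ for each $\theta\in(0,1)$, and the Borel–Cantelli lemma gives $\limsup\Sigma_j/\log j\le1$ almost surely. Also $|Z_j|^2/(m_jV_j)\to1$ almost surely, and
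$$-\log(m_jV_j)=j\log2+c^{-1}\Sigma_j\log m_j.$$
Thus, for $\mu$-almost every $z$, no block vanishes and
$$\log(1/|z_j|)\le\frac{1+o(1)}{2c}\,\log m_j\,\log j.\tag{11}$$

For such a $z$, let $j$ be the first index with $|z_j|<2h$. It tends to infinity as $h\to0$. By (2) applied to block $j-1$, we have $\varphi_z(h)\le e^{-3m_{j-1}/8}$. The function $s/\log\log s$ is eventually increasing, and $\log\log(\log m_j\log j)\sim\log j$. Since $h>|z_j|/2$, (11) gives
$$\frac{\log(1/h)}{\log_3(1/h)}\le\frac{1+o(1)}{2c}\log m_j=\frac{q+o(1)}{2c}\log m_{j-1}.$$
As $qA<2c$, we get $h^{-A/\log_3(1/h)}\le3m_{j-1}/8$ for small $h$, as required.

*Step 2: lower bounds on $\Lambda_t\mu$.* Fix $h$ and put $\tau=h^2$. For $u\ge0$ and $y\in\mathbb R^{m_j}$, let
$$\rho_j(u,y)=(1+u/\tau)^{-m_j/2}\exp\Big(\frac{u|y|^2}{2\tau(u+\tau)}\Big)\ge e^{-m_ju/(2\tau)}.$$
This is the density of $\mathcal N(0,(u+\tau)I)$ with respect to $\mathcal N(0,\tau I)$. Gaussian integration gives
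$$\Lambda_t\mu(z)=e^{-\|z\|^2/(2\tau)}\rho(z),\qquad\rho(z)=\mathbb E\prod_{j\ge1}\rho_j(V_j,z_j).$$

Let $J=\min\{j\ge1:V_j\le\tau\}$. Put $f_0=0$ and
$$f_j(z)=\mathbb E\Big[\mathbb I_{\{J=j\}}\prod_{i<j}\rho_i(V_i-\tau,z_i)\Big].$$
The function $f_j$ depends only on $z_1,\dots,z_{j-1}$. We claim that
$$f_j\le\kappa\rho\quad\text{for all }j,\qquad\text{where }\kappa=e^{c+\delta_1}\delta_1^{-\delta_1}.\tag{12}$$

Indeed, $\sum_{i\ge j}m_iV_i\le2m_jV_j$. So $\prod_{i\ge j}\rho_i(V_i,z_i)\ge e^{-\delta_1}$ when $V_j\le\delta_1\tau/m_j$, and
$$\rho(z)\ge e^{-\delta_1}\,\mathbb E\Big[\pi_j(V_{j-1},\delta_1\tau/m_j)\prod_{i<j}\rho_i(V_i,z_i)\Big].\tag{13}$$
Since $m_j^{\delta_j}=e^c$, we have for $0<v'\le v$
$$\pi_j(v,\tau)\le e^c\delta_1^{-\delta_1}\,\pi_j(v',\delta_1\tau/m_j).\tag{14}$$
This proves (12) for $j=1$. For $j\ge2$, the vector $(V_1,\dots,V_{j-1})$ has density
$$p(v)=\prod_{i<j}\delta_i\,v_i^{\delta_i-1}(g_iv_{i-1})^{-\delta_i}\,\mathbb I_{\{0<v_i\le g_iv_{i-1}\}},\qquad v_0=1.$$
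Suppose that $v_1,\dots,v_{j-1}>\tau$, and subtract $\tau$ from each of them. The constraints are preserved because $g_i\le1$, and all exponents are negative, so $p$ does not decrease. In the integral defining $f_j$, we make this change of variables and use (14). Comparison with (13) proves (12).

*Step 3: decomposition of the weight.* Fix $x\in H$. The integral in the definition of $S_h$ equals $\sum_{j\ge1}G_j$, where
$$G_j=\mathbb E\Big[\mathbb I_{\{J=j\}}\,\frac{\exp(\langle Z,x\rangle/\tau-\|x\|^2/(2\tau))}{\rho(Z)}\Big].$$
We may ignore the indices with $\mathbb P(J=j)=0$. In $G_j$ we use $\rho\ge\max(f_j,f_{j-1})/\kappa$, a bound that involves only the blocks $i<j$.

Given the variances, integration over the blocks $i\ge j$ produces the factor
$$R_j=\prod_{i\ge j}\exp\Big(-\frac{(\tau-V_i)|x_i|^2}{2\tau^2}\Big),$$
which is at most $1$ on $\{J=j\}$. For $i<j$, the law $\mathcal N(0,V_iI)$ multiplied by $\exp(\langle\cdot,x_i\rangle/\tau-|x_i|^2/(2\tau))$ has density $\rho_i(V_i-\tau,\cdot)$ with respect to $\mathcal N(x_i,\tau I)$. Let $\zeta_i\sim\mathcal N(x_i,\tau I)$ be independent of each other and of the variances. Then
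$$G_j\le\kappa\,\mathbb E\left[\frac{\mathbb I_{\{J=j\}}R_j\prod_{i<j}\rho_i(V_i-\tau,\zeta_i)}{\max(f_j,f_{j-1})(\zeta)}\right]\le\kappa\,\mathbb E\min\Big\{1,\frac{f_j(\zeta)}{f_{j-1}(\zeta)}\Big\}.\tag{15}$$

Let $l$ be the largest index with $|x_l|^2>\tau\sqrt{m_l}$, or $0$ if there is none. By (15), $G_{l+1}\le\kappa$. It remains to show that the other terms are negligible.

*Step 4: the terms $j\le l$.* If $J=j\le l$ and $V_l\le\tau/2$, then $R_j\le e^{-\sqrt{m_l}/4}$. The condition $V_l\le\tau/2$ always holds when $J<l$. Given $V_1,\dots,V_{l-1}$ and $J=l$, it fails with probability at most $1-2^{-\delta_l}\le\delta_l$. So, if $l\ge1$, the first inequality of (15) gives
$$\sum_{j\le l}G_j\le\kappa\big(\delta_l+l\,e^{-\sqrt{m_l}/4}\big).$$

*Step 5: the terms $j=i+1$ with $i>l$.* Write $m=m_i$. Given $V_{i-1}=v$, the density of $V_i/\tau$ at $w>1$ is at most $\pi_i(v,\tau)\delta_iw^{\delta_i-1}\le\pi_i(v,\tau)$. Dropping the condition $V_{i+1}\le\tau$ from $f_{i+1}$, we obtain
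$$\frac{f_{i+1}(\zeta)}{f_i(\zeta)}\le\int_1^\infty\rho_i((w-1)\tau,\zeta_i)\,dw.$$
Write $|\zeta_i|^2=(1+\sigma)m\tau$ and substitute $u=1-1/w$. Since $\log w\ge u+u^2/2$, the integral is
$$\int_0^1w^{2-m/2}e^{(1+\sigma)mu/2}\,du\le\int_0^1e^{3+m\sigma^2/2-mu^2/8}\,du\le51\,m^{-1/2}e^{m\sigma^2/2}.$$
Put $\lambda=|x_i|^2/\tau\le\sqrt m$. Then $\mathbb E(m\sigma^2)=(2m+4\lambda+\lambda^2)/m\le7$. So $m\sigma^2\le\frac12\log m$ with probability at least $1-14/\log m$, and (15) gives
$$G_{i+1}\le\kappa\big(14/\log m_i+51m_i^{-1/4}\big).$$

Collecting the terms, we find that for every $h>0$,
$$S_h(\mu)\le\kappa\Big(1+\sum_{i\ge1}\Big[\delta_i+i\,e^{-\sqrt{m_i}/4}+\frac{14}{\log m_i}+51m_i^{-1/4}\Big]\Big).$$
As $M\to\infty$, the right side tends to $e^c<K$. ∎

### 5.3 Proof of Theorem 4.2

*The design.* Let now $m_j=2^{2^j}$ and $H=\bigoplus_{j\ge1}\mathbb R^{m_j}$. Choose a nondecreasing sequence $\lambda_j\to\infty$ with $1\le\lambda_j\le j$ and
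$$\lambda_{j+1}\sup_{h\le1/m_j}a(h)\to0.$$
Starting from $b_1=1/2$, define
$$\beta_j=b_jm_j^{-\lambda_j},\qquad w_j=\beta_jm_j^{-3},\qquad b_{j+1}=w_jm_j^{-3}.$$
Under $\mu$ the blocks are independent, and block $j$ has a density proportional to $|y|^{-m_j}$ on $\beta_j\le|y|\le b_j$. Thus the logarithm of its norm is uniform. The support of $\mu$ is compact. Each $\varphi_z$ is continuous, because the first block has a density, and so $\varphi_z(r_p(z))=p$. We also have $\log(1/\beta_j)\le9\lambda_j\log m_j$.

*Proof of (i).* Let $\beta_{j+1}/4<h\le\beta_j/4$. A ball of radius $h$ that meets the support lies in a ball of radius $\beta_j/2$ centred in the support. By (2),
$$\sup_z\varphi_z(h)\le e^{-3m_j/8}.\tag{16}$$
Moreover $h\le1/m_j$ and $\log(1/h)\le20\lambda_{j+1}\log m_j$. Hence $h^{-a(h)}=m_j^{o(1)}$, which proves (i).

*Proof of (ii).* Let $\mathcal S_j$ be the set of points $z$ of the support such that
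$$|z_j|\ge m_j^2\beta_j\qquad\text{and}\qquad\beta_i+w_{j-1}\le|z_i|\le b_i-w_{j-1}\ \text{ for all } i<j.$$
Its complement has measure at most $2/\lambda_j+2jm_{j-1}^{-3}$, which tends to $0$. We claim that for large $j$, and for all $x$ and $p$, the set
$$E=\{z\in\mathcal S_j:\ w_j<r_p(z)\le w_{j-1},\ \|z-x\|\le r_p(z)\}$$
satisfies $\mu(E)\le2800p$.

We use Lemma 3.4 with $m=m_j$, $d=\sum_{i<j}m_i$, $\beta=\beta_j$ and $b=b_j$. Let $\bar z=(z',z'')$ be the projection of $z$ on the first $j$ blocks. Its law is $f(z')\varpi(d\bar z)$, where $f$ is proportional to $\prod_{i<j}|z_i|^{-m_i}$ on a product of annuli.

For $z\in E$, the ball $B(z',w_{j-1})$ lies in this product and in $B(x',2w_{j-1})$. On the union of these balls, $\log f$ varies by at most
$$\sum_{i<j}4m_iw_{j-1}/\beta_i\le4jm_{j-1}^{-2}.$$
So on this union $f$ lies between $f_*/2$ and $2f_*$, for some constant $f_*>0$.

The blocks $i>j$ contribute at most $16b_{j+1}^2\le m^{-4}w_j^2$ to the squared distance between two points of the support. Therefore, if $z\in E$, every $y$ in the support with $|\bar y-\bar z|\le\theta|\bar z-\bar x|$ lies in $B(z,r_p(z))$. It follows that
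$$\varpi(B(\bar z,\theta|\bar z-\bar x|))\le2p/f_*.$$
Lemma 3.4 now gives $\mu(E)\le2f_*\cdot700\cdot2p/f_*=2800p$, as claimed.

For small $p$, define $j$ by $e^{-3m_j/8}<p\le e^{-3m_{j-1}/8}$. By (16), $r_p>w_j$ everywhere. Put $i=j-2$. A volume argument in the first $i$ blocks covers the support by at most $(C/w_i)^{2m_i}\le\exp(m_i^{3/2})$ Borel sets of diameter at most $w_i$. If one of them contains a point with $r_p>w_i$, its measure is less than $p$. Hence
$$\mu\{r_p>w_{j-2}\}\le\exp\big(m_i^{3/2}-3m_i^2/8\big)\to0.$$
Take $\mathcal T_p=\mathcal S_j\cap\mathcal S_{j-1}\cap\{r_p\le w_{j-2}\}$ and apply the claim to $j$ and to $j-1$. This proves (ii).

*Proof of (iii).* Let $p=4k/n$, and let $N_0(z)$ be the number of original curves in $B(z,r_p(z))$. Its mean is $4k$, and its variance is at most $2n\sum_{j=0}^{n-1}\min\{p,\alpha(j)\}$. By Chebyshev's inequality and (A3), $\mathbb P(N_0(z)<2k)\to0$ uniformly in $z$. Thus
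$$\Delta_n=\mu(H\setminus\mathcal T_p)+\mu\{z:N_0(z)<2k\}$$
satisfies $\mathbb E\Delta_n\to0$. For the finitely many $n$ at which (ii) does not apply, we take $\Delta_n=1$.

Let $N_1(z)$ be the number of altered indices whose old or new curve lies in $B(z,r_p(z))$. By (ii), for every alteration,
$$\int_{\mathcal T_p}N_1\,d\mu\le2\varepsilon n\cdot5600p=44800\,\varepsilon k.$$
By Markov's inequality, outside a set of measure at most $C\varepsilon+\Delta_n$ we have both $N_0(z)\ge2k$ and $N_1(z)\le c_Lk/(4C_L)$.

For such a $z$, the altered sample has at least $k$ curves in $B(z,r_p(z))$, so $T_{n,k}(z)\le r_p(z)$. By (A2), the total weight is at least $c_Lk$, and the altered pairs carry at most $C_LN_1(z)\le c_Lk/4$. Lemma 3.1(a) with $\beta=3/4$ completes the proof. ∎

## 6. Application to Gaussian curves

A triple logarithm cannot be detected by simulation, so we give two analytic examples.

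First, let $Z$ be a Brownian motion plus any independent random element of $L^2[0,1]$. Anderson's inequality and the classical Brownian small ball estimate give
$$\sup_z\varphi_z(h)\le\exp\big(-(1+o(1))/(8h^2)\big).$$
This law belongs to every $\mathcal P_A$, so $\limsup_{h\to0}D_h=\infty$ by Theorem 4.1(i).

Second, let $\mu$ be a centred Gaussian law with eigenvalues $\sigma_1^2\ge\sigma_2^2\ge\dots$, and put $u_j=t\sigma_j^2$. Taking $x=0$ in the definition of $S_h$ gives
$$S_h(\mu)\ge\prod_j\frac{1+u_j}{\sqrt{1+u_j+u_j^2}}.$$
Every factor is at least $1$, and at least $3/\sqrt7>1$ when $1\le u_j\le2$. If $S_h$ is bounded, each dyadic interval therefore contains a bounded number of eigenvalues, and the eigenvalues decrease geometrically. So the laws of Theorem 4.1(ii) cannot be Gaussian. The random variances of Section 5.2 ensure that, at every bandwidth, the design already contains enough smooth curves to compete with the outliers.

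## 7. Conclusions

A bounded score and a robust scale limit the effect of outlying responses, but the effect of outlying curves depends on the design. For the Gaussian kernel on a Hilbert space, Theorem 4.1 gives the exact trade-off between the small ball probabilities and the best possible worst-case amplification. For the kNN estimator, Theorem 4.2 shows that resistance to a fixed proportion of outliers is compatible with strong mixing and with a small ball exponent that vanishes arbitrarily slowly.

Both positive results concern designs built for the purpose, and do not say that every design below the threshold is resistant. The exact thresholds for compactly supported kernels, and for kNN weights with a global $k$, remain open.

## References

[1] Aldaz, J. M. Local comparability of measures, averaging and maximal averaging operators. *Potential Anal. 49* (2018), 309–330.

[2] Azzedine, N., Laksaci, A. and Ould Saïd, E. On robust nonparametric regression estimation for a functional regressor. *Statist. Probab. Lett. 78* (2008), 3216–3221.

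[3] Blahut, R. E. Computation of channel capacity and rate-distortion functions. *IEEE Trans. Inform. Theory 18* (1972), 460–473.

[4] Boente, G. and Fraiman, R. Robust nonparametric regression estimation for dependent observations. *Ann. Statist. 17* (1989), 1242–1256.

[5] Boente, G. and Vahnovan, A. Strong convergence of robust equivariant nonparametric functional regression estimators. *Statist. Probab. Lett. 100* (2015), 1–11.

[6] Cérou, F. and Guyader, A. Nearest neighbor classification in infinite dimension. *ESAIM Probab. Stat. 10* (2006), 340–355.

[7] Čížek, P. and Čížková, V. Robust treatment estimation with high-dimensional controls. arXiv:2612.02095 (2026).

[8] Cover, T. M. and Thomas, J. A. *Elements of Information Theory*, second edition. Wiley, 2006.

[9] Dereich, S. and Lifshits, M. A. Probabilities of randomly centered small balls and quantization in Banach spaces. *Ann. Probab. 33* (2005), 1397–1421.

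[10] Ferraty, F. and Vieu, P. *Nonparametric Functional Data Analysis*. Springer, 2006.

[11] Guenani, S., Bouabsa, W. and Attouch, M. K. Robust equivariant nonparametric regression estimators for strongly mixing data using a k nearest neighbour approach. Published online 8 March 2023.

[12] Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[13] Györfi, L., Pestov, V. G., Walk, H. and Weiss, R. On k-nearest-neighbor regression in metric spaces. arXiv:2610.41896 (2026).

[14] Haussler, D. and Opper, M. Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist. 25* (1997), 2451–2492.

[15] Huber, P. J. *Robust Statistics*. Wiley, 1981.

[16] Preiss, D. Gaussian measures and the density theorem. *Comment. Math. Univ. Carolin. 22* (1981), 181–193.

[17] Preiss, D. and Tišer, J. Differentiation of measures on Hilbert spaces. *Lecture Notes in Math. 945*, Springer, 1982, 194–207.

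[18] Radovanović, M., Nanopoulos, A. and Ivanović, M. Hubs in space: popular nearest neighbors in high-dimensional data. *J. Mach. Learn. Res. 11* (2010), 2487–2531.

[19] Stone, C. J. Consistent nonparametric regression. *Ann. Statist. 5* (1977), 595–645.

[20] Strawderman, W. E. Proper Bayes minimax estimators of the multivariate normal mean. *Ann. Math. Statist. 42* (1971), 385–388.

[21] Tišer, J. Differentiation theorem for Gaussian measures on Hilbert space. *Trans. Amer. Math. Soc. 308* (1988), 655–666.

[22] Zh
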